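# A short proof of the primal-dual gap estimate distinguishing regularization, linearization, and discretization errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the a posteriori estimate of Févotte, Rappaport, and Vohralík for energy minimization with a strongly monotone, Lipschitz continuous, and possibly nonsmooth nonlinearity. For a piecewise polynomial source, it bounds the energy error of a regularized and linearized finite element solution by a primal-dual gap, and bounds the gap by three component estimators. On a fixed mesh, for convergent linearization and regularization, only the discretization component survives when first the linearization index and then the regularization index tend to infinity. We give a shorter proof under the same assumptions. The bounds follow from classical weak duality and the triangle inequality. For the limits, we express all the estimators through three values of one continuous function. Neither a patchwise stability estimate for the equilibrated flux nor a separate analysis of each component is then needed. The argument also identifies the limit of the gap.

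**Key words:** nonlinear elliptic problem, regularization, linearization, finite elements, primal-dual gap, equilibrated flux

## 1 Introduction

Let $\mathcal J$ be a convex functional on a Hilbert space, with minimizer $u$. If $\mathcal J$ is not twice differentiable, an approximation $v$ of $u$ can be computed by smoothing the problem, discretizing it, and performing some steps of an iterative linearization. One then wants a computable bound on

$$\mathcal J(v)-\mathcal J(u)$$

that shows how much of the error is due to each of these operations.

Convex duality provides bounds without unknown constants. The idea goes back to Prager and Synge [13] and was developed for convex energies by Repin [14]; see also Bartels and Milicevic [2]. Bartels and Kaltenbach [1] give a recent account, and Gazca-Orozco [11] studies the local efficiency of the gap. These bounds require a flux with prescribed divergence, which can be built on vertex patches as in Destuynder and Métivet [6], Braess and Schöberl [3], and Ern and Vohralík [9].

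Such fluxes are used to separate error components in [8] and, with regularization, in [7]. Févotte, Rappaport, and Vohralík [10] carry this out for the primal-dual gap. Their main result consists of a guaranteed bound, its decomposition, and the limits of the components [10, Proposition 7.1, Theorem 7.3, Lemmas 7.4–7.6]. They derive the bound from strong duality and a mixed formulation. Most of the remaining work concerns the limits, for which theirs is the only proof we know. It establishes patchwise stability of the flux using a result from [15], analyzes four fluxes in turn, and then treats the three estimators.

Our contribution is a shorter proof of this whole result, stated as Theorem 6.1. As in [10], the nonlinearity is strongly monotone and Lipschitz continuous, the source is piecewise polynomial, and the regularization and linearization are assumed to converge. The limits are iterated limits on a fixed mesh. On that mesh, flux equilibration is a single continuous affine map, independent of the iteration indices. Every estimator can therefore be read off from three values of one continuous function, and it suffices to pass to the limit in its arguments. This observation replaces Lemmas 6.4 and 6.8–6.11 of [10] and the separate proofs of its Lemmas 7.4–7.6.

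The other ingredients are known. For the guaranteed bound we use the classical weak duality argument, see [14] and [1, §1.3], and the decomposition is the telescoping sum of [10]. We claim no improvement on these two short steps. Lemma 3.2 is a version of Strang's first lemma [5], with the calculation used in [10, Lemmas 6.6 and 6.7]. The dominated convergence step is that of [10, Lemma 2.4]. We prove all of these below. Beyond textbook analysis, we quote only two facts, Zarantonello's theorem and the range of the divergence on Raviart–Thomas spaces. Both serve only to show that the objects in the theorem exist.

We describe the continuous problem in §2 and the discrete problems in §3. The dual energy is introduced in §4 and the equilibrated flux in §5. In §6 we prove the theorem and discuss the order of the limits, and we conclude in §7. Two classical lemmas are proved in Appendix A.

## 2 Continuous problem and its regularization

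This section collects the notation and the assumptions on the nonlinearity.

### 2.1 Notation

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of both $L^2(\Omega)$ and $\mathbf L^2:=[L^2(\Omega)]^d$. The space $H_0^1(\Omega)$ carries the norm $\|\nabla\cdot\|$.

For $0<\mu\le M$, we call $B:\mathbf L^2\to\mathbf L^2$ a *$(\mu,M)$-operator* if, for all $\sigma,\tau\in\mathbf L^2$,

$$(B(\sigma)-B(\tau),\sigma-\tau)\ge\mu\|\sigma-\tau\|^2,\qquad \|B(\sigma)-B(\tau)\|\le M\|\sigma-\tau\|.\tag{2.1}$$

### 2.2 Energy minimization

For $f\in L^2(\Omega)$, let $u$ be the minimizer over $H_0^1(\Omega)$ of

$$\mathcal J(w):=\int_\Omega\phi(|\nabla w|)\,\mathrm dx-(f,w).\tag{2.2}$$

**Assumption 2.1** (Energy function). *The function $\phi\in C^1([0,\infty))$ satisfies $\phi(0)=\phi'(0)=0$ and, for constants $0<\alpha\le L$,*

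$$\alpha(r-s)\le\phi'(r)-\phi'(s)\le L(r-s)\qquad\forall\, r\ge s\ge0.\tag{2.3}$$

### 2.3 Regularization

For $j\ge0$, let $\phi_j'$ be the regularization of $\phi'$ at step $j$, denoted by $\phi'_{\epsilon^j}$ in [10].

**Assumption 2.2** (Regularization). *Each $\phi_j'$ vanishes at $0$ and satisfies (2.3) with constants $0<\underline\alpha\le\overline L$ independent of $j$. Moreover,*

$$\lim_{j\to\infty}\phi_j'(s)=\phi'(s)\qquad\forall\, s\ge0.\tag{2.4}$$

The associated maps on $\mathbb R^d$ are

$$A(q):=\phi'(|q|)\frac q{|q|},\qquad A_j(q):=\phi_j'(|q|)\frac q{|q|},\qquad A(0)=A_j(0):=0.\tag{2.5}$$

They act pointwise on $\mathbf L^2$. The following standard fact, see for example [12], is proved in Appendix A.

**Lemma 2.3** (Monotonicity and Lipschitz continuity). *The map $A$ is an $(\alpha,L)$-operator, and each $A_j$ is an $(\underline\alpha,\overline L)$-operator.*

## 3 Discretization and linearization

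We now introduce three discrete solutions and one lemma to compare them.

### 3.1 Finite element discretization

Fix a simplicial mesh $\mathcal T_\ell$ of $\Omega$ without hanging nodes and a degree $p\ge1$. Let $\mathcal P_p(\mathcal T_\ell)$ be the space of piecewise polynomials of degree at most $p$, and set $V_\ell^p:=\mathcal P_p(\mathcal T_\ell)\cap H_0^1(\Omega)$. We call $\sigma\in\mathbf L^2$ *balanced* if

$$(\sigma,\nabla z)=(f,z)\qquad\forall z\in V_\ell^p.\tag{3.1}$$

Zarantonello's theorem states that a strongly monotone, Lipschitz continuous map from a real Hilbert space to its dual is bijective [16, Theorem 25.B]. Thus, for every $(\mu,M)$-operator $B$, there is exactly one $v\in V_\ell^p$ for which $B(\nabla v)$ is balanced. We define $u_\ell,u_\ell^j\in V_\ell^p$ by requiring that

$$\sigma_\ell:=A(\nabla u_\ell)\quad\text{and}\quad\sigma_\ell^j:=A_j(\nabla u_\ell^j)\quad\text{be balanced.}\tag{3.2}$$

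### 3.2 Linearization

At linearization step $k\ge1$, the map $A_j$ is replaced by

$$A_j^{k-1}(q):=\mathbb A_j^{k-1}q-b_j^{k-1},$$

where $\mathbb A_j^{k-1}:\Omega\to\mathbb R^{d\times d}$ is measurable and $b_j^{k-1}\in\mathbf L^2$.

**Assumption 3.1** (Linearization). *For each $j$, there are constants $0<\lambda_j\le\Lambda_j$ such that $\mathbb A_j^{k-1}q\cdot q\ge\lambda_j|q|^2$ and $|\mathbb A_j^{k-1}q|\le\Lambda_j|q|$ in $\Omega$, for all $k\ge1$ and $q\in\mathbb R^d$. Moreover, for each $j$,*

$$\delta^{j,k}:=\|A_j^{k-1}(\nabla u_\ell^j)-A_j(\nabla u_\ell^j)\|\to0\qquad\text{as }k\to\infty.\tag{3.3}$$

In particular, $A_j^{k-1}$ is a $(\lambda_j,\Lambda_j)$-operator. The computed solution $u_\ell^{j,k}\in V_\ell^p$ is defined by requiring that

$$\sigma_\ell^{j,k}:=A_j^{k-1}(\nabla u_\ell^{j,k})\quad\text{be balanced.}\tag{3.4}$$

**Lemma 3.2** (Comparison of discrete solutions). *Let $B$ be a $(\mu,M)$-operator, let $v,w\in V_\ell^p$, and let $B(\nabla v)$ and $\sigma$ be balanced. With $\Delta:=\|B(\nabla w)-\sigma\|$, there holds*

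$$\|\nabla(v-w)\|\le\Delta/\mu,\qquad\|B(\nabla v)-\sigma\|\le(1+M/\mu)\Delta.\tag{3.5}$$

*Proof.* For $e:=v-w$,

$$\mu\|\nabla e\|^2\overset{(2.1)}\le(B(\nabla v)-B(\nabla w),\nabla e)\overset{(3.1)}=(\sigma-B(\nabla w),\nabla e)\le\Delta\|\nabla e\|.$$

The second bound follows from $\|B(\nabla v)-\sigma\|\le M\|\nabla e\|+\Delta$. □

## 4 Dual energy

By Assumption 2.1, $\phi'$ is an increasing bijection of $[0,\infty)$. We define

$$\phi^*(r):=\int_0^r(\phi')^{-1}(s)\,\mathrm ds,\qquad\mathcal J^*(\tau):=-\int_\Omega\phi^*(|\tau|)\,\mathrm dx,\quad\tau\in\mathbf L^2.\tag{4.1}$$

We will not need the dual optimization problem. The following classical properties, proved in Appendix A, are enough.

**Lemma 4.1** (Young's inequality and continuity of the energies). *There holds*

$$sr\le\phi(s)+\phi^*(r)\qquad\forall\, r,s\ge0.\tag{4.2}$$

*The functionals $\mathcal J$ on $H_0^1(\Omega)$ and $\mathcal J^*$ on $\mathbf L^2$ are finite and Lipschitz continuous on bounded sets.*

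## 5 Equilibrated flux and component fluxes

In this section we recall the reconstruction used in [10] and view it as a map on $\mathbf L^2$.

**Assumption 5.1** (Piecewise polynomial source). *There holds $f\in\mathcal P_p(\mathcal T_\ell)$.*

### 5.1 Equilibration as an affine map

For a mesh vertex $a$, let $\psi_a$ be its hat function, $\mathcal T_a$ the set of simplices containing $a$, and $\omega_a$ the corresponding patch. Let $W_a$ consist of the fields in $H(\operatorname{div},\omega_a)$ that belong to the Raviart–Thomas space $[\mathcal P_p(K)]^d+x\mathcal P_p(K)$ on each $K\in\mathcal T_a$ and have zero normal trace on the faces of $\partial\omega_a$ not containing $a$. Functions on $\omega_a$ are extended by zero, so that $W_a\subset H(\operatorname{div},\Omega)$. It is standard [4, 9] that

$$\nabla\cdot W_a=\begin{cases}\{g\in\mathcal P_p(\mathcal T_a):(g,1)=0\},&a\in\Omega,\\ \mathcal P_p(\mathcal T_a),&a\in\partial\Omega.\end{cases}\tag{5.1}$$

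Let $\Pi$ be the $L^2$-orthogonal projection onto $\mathcal P_p(\mathcal T_\ell)$. For $\sigma\in\mathbf L^2$, set

$$g_a(\sigma):=\Pi(\psi_af-\nabla\psi_a\cdot\sigma)\in\mathcal P_p(\mathcal T_a).$$

**Definition 5.2** (Equilibrated flux). *For balanced $\sigma$, let*

$$T(\sigma):=\sum_aT_a(\sigma),\qquad T_a(\sigma):=\operatorname*{arg\,min}_{y\in W_a,\ \nabla\cdot y=g_a(\sigma)}\|\psi_a\sigma+y\|.\tag{5.2}$$

*The total flux is $t_\ell^{j,k}:=T(\sigma_\ell^{j,k})$.*

This is the flux of [10, Definition 6.2], in its minimization form [10, (6.4)].

**Lemma 5.3** (The equilibration map). *The map $T$ is well defined and extends to a continuous affine map $\mathbf L^2\to\mathbf L^2$. For balanced $\sigma$,*

$$(f,w)=-(T(\sigma),\nabla w)\qquad\forall w\in H_0^1(\Omega).\tag{5.3}$$

*Proof.* Let $\sigma$ be balanced. If $a\in\Omega$, then $\psi_a\in V_\ell^p$, and (3.1) gives $(g_a(\sigma),1)=0$. By (5.1), the constraint in (5.2) can thus be met for every vertex.

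Let $D_a:W_a\to\mathcal P_p(\mathcal T_a)$ be the divergence. Its Moore–Penrose inverse $D_a^+$ is a linear map that sends each element of the range of $D_a$ to its preimage of least $L^2$ norm. Let $z_a(\sigma)$ be the $L^2$-orthogonal projection of $-\psi_a\sigma$ onto $W_a$. By Pythagoras' theorem, (5.2) amounts to minimizing $\|y-z_a(\sigma)\|$ under the same constraint. The unique solution is

$$T_a(\sigma)=z_a(\sigma)+D_a^+\big(g_a(\sigma)-D_az_a(\sigma)\big).$$

This formula is continuous and affine on all of $\mathbf L^2$, because $z_a$ and $g_a$ are, and $D_a$ and $D_a^+$ act between finite-dimensional spaces.

Finally, $\sum_a\psi_a=1$ gives $\nabla\cdot T(\sigma)=\sum_ag_a(\sigma)=\Pi f=f$ for balanced $\sigma$. Green's formula yields (5.3). □

### 5.2 Component fluxes

Following [10, Definition 6.5], the regularization, linearization, and discretization fluxes are

$$\begin{aligned}
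r_\ell^{j,k}&:=A_j(\nabla u_\ell^{j,k})-A(\nabla u_\ell^{j,k}),\\
l_\ell^{j,k}&:=A_j^{k-1}(\nabla u_\ell^{j,k})-A_j(\nabla u_\ell^{j,k}),\\
d_\ell^{j,k}&:=t_\ell^{j,k}-r_\ell^{j,k}-l_\ell^{j,k}.
\end{aligned}\tag{5.4}$$

## 6 A posteriori estimate and the limits of its components

We are now ready to state and prove the main result.

### 6.1 Energy difference

The estimators of [10, (7.1) and (7.4)] are

$$\begin{aligned}
(\eta_{\rm tot}^{j,k})^2&:=\mathcal J(u_\ell^{j,k})-\mathcal J^*(t_\ell^{j,k}),\\
(\eta_{\rm dis}^{j,k})^2&:=\Big|\int_\Omega\phi(|\nabla u_\ell^{j,k}|)+\phi^*(|d_\ell^{j,k}|)+\nabla u_\ell^{j,k}\cdot t_\ell^{j,k}\,\mathrm dx\Big|,\\
(\eta_{\rm reg}^{j,k})^2&:=\Big|\int_\Omega\phi^*(|d_\ell^{j,k}+r_\ell^{j,k}|)-\phi^*(|d_\ell^{j,k}|)\,\mathrm dx\Big|,\\
(\eta_{\rm lin}^{j,k})^2&:=\Big|\int_\Omega\phi^*(|t_\ell^{j,k}|)-\phi^*(|d_\ell^{j,k}+r_\ell^{j,k}|)\,\mathrm dx\Big|.
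\end{aligned}\tag{6.1}$$

We denote the gap of the unregularized discrete problem by

$$E_\ell:=\mathcal J(u_\ell)-\mathcal J^*(T(\sigma_\ell)).$$

**Theorem 6.1** (Guaranteed bound, decomposition, and limits). *Let Assumptions 2.1, 2.2, 3.1, and 5.1 hold. For all $j\ge0$ and $k\ge1$,*

$$0\le\mathcal J(u_\ell^{j,k})-\mathcal J(u)\le(\eta_{\rm tot}^{j,k})^2\le(\eta_{\rm dis}^{j,k})^2+(\eta_{\rm reg}^{j,k})^2+(\eta_{\rm lin}^{j,k})^2.\tag{6.2}$$

*These inequalities need neither (2.4) nor (3.3). Moreover, on the fixed mesh $\mathcal T_\ell$, all the following limits exist, and*

$$\lim_{k\to\infty}\eta_{\rm lin}^{j,k}=0\quad\text{for every }j,\tag{6.3a}$$

$$\lim_{j\to\infty}\lim_{k\to\infty}\eta_{\rm reg}^{j,k}=0,\tag{6.3b}$$

$$\lim_{j\to\infty}\lim_{k\to\infty}(\eta_{\rm dis}^{j,k})^2=\lim_{j\to\infty}\lim_{k\to\infty}(\eta_{\rm tot}^{j,k})^2=E_\ell.\tag{6.3c}$$

*Proof.* On $V_\ell^p\times\mathbf L^2\times\mathbf L^2$, define

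$$\Gamma(w,\sigma,\tau):=\mathcal J(w)-\mathcal J^*\big(T(\sigma)-\sigma+\tau\big).$$

This function does not depend on $j$ or $k$. By Lemmas 4.1 and 5.3, it is Lipschitz continuous on bounded sets. Write $v:=u_\ell^{j,k}$, $t:=t_\ell^{j,k}$, and

$$\tau_0:=A(\nabla v),\qquad\tau_1:=A_j(\nabla v),\qquad\tau_2:=A_j^{k-1}(\nabla v),\qquad G_i:=\Gamma(v,\tau_2,\tau_i).$$

By (5.4), the field $T(\tau_2)-\tau_2+\tau_i$ equals $d_\ell^{j,k}$, $d_\ell^{j,k}+r_\ell^{j,k}$, and $t$ for $i=0,1,2$, respectively. Since $(t,\nabla v)=-(f,v)$ by (5.3), the definitions (6.1) become

$$(\eta_{\rm tot}^{j,k})^2=G_2,\quad(\eta_{\rm dis}^{j,k})^2=|G_0|,\quad(\eta_{\rm reg}^{j,k})^2=|G_1-G_0|,\quad(\eta_{\rm lin}^{j,k})^2=|G_2-G_1|.\tag{6.4}$$

*The bounds.* The first inequality in (6.2) is the minimality of $u$, and the last is the triangle inequality applied to (6.4). The middle one follows from

$$\mathcal J(u)\overset{(5.3)}=\int_\Omega\phi(|\nabla u|)+t\cdot\nabla u\,\mathrm dx\overset{(4.2)}\ge\mathcal J^*(t).$$

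*The limit in $k$.* Fix $j$ and apply Lemma 3.2 with $B=A_j^{k-1}$ and $(w,\sigma)=(u_\ell^j,\sigma_\ell^j)$. Here $\Delta=\delta^{j,k}\to0$, so $v\to u_\ell^j$ and $\tau_2\to\sigma_\ell^j$. By the continuity of $A_j$, $A$, and $\Gamma$,

$$G_1,G_2\to\Gamma(u_\ell^j,\sigma_\ell^j,\sigma_\ell^j),\qquad G_0\to\Gamma(u_\ell^j,\sigma_\ell^j,A(\nabla u_\ell^j)).\tag{6.5}$$

This proves (6.3a) and the existence of the inner limits.

*The limit in $j$.* Apply Lemma 3.2 to the solution $u_\ell^j$, with $B=A_j$ and $(w,\sigma)=(u_\ell,\sigma_\ell)$. Now $\Delta$ equals

$$\rho^j:=\|\phi_j'(|\nabla u_\ell|)-\phi'(|\nabla u_\ell|)\|.\tag{6.6}$$

This tends to zero by (2.4) and dominated convergence, with majorant $(\overline L+L)|\nabla u_\ell|$. Hence $u_\ell^j\to u_\ell$, and both $\sigma_\ell^j$ and $A(\nabla u_\ell^j)$ tend to $\sigma_\ell$. Both limits in (6.5) therefore tend to $\Gamma(u_\ell,\sigma_\ell,\sigma_\ell)=E_\ell$. This number is nonnegative because $G_2\ge0$, so (6.4) gives (6.3b) and (6.3c). □

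**Remark 6.2** (Triple limit of the error). The proof also shows that $\lim_j\lim_k\mathcal J(u_\ell^{j,k})=\mathcal J(u_\ell)$. By (3.2), $u_\ell$ is a critical point of the convex functional $\mathcal J$ on $V_\ell^p$, hence its minimizer there. If the distance from $u$ to $V_\ell^p$ tends to zero along a sequence of meshes, the continuity of $\mathcal J$ gives $\lim_\ell\lim_j\lim_k\big(\mathcal J(u_\ell^{j,k})-\mathcal J(u)\big)=0$.

### 6.2 The order of the limits

The limits (6.3b) and (6.3c) are written as $j,k\to\infty$ in [10], where (3.3) is also assumed only for each fixed $j$. The following example shows that they cannot be read as unrestricted double limits under these assumptions.

**Example 6.3** (Failure of the unrestricted double limit). Let $f=0$, $\phi(s)=s^2/2$, and $\phi_j'(s)=(1+2^{-j})s$, so that $u_\ell^j=0$. Take a mesh with $V_\ell^p\ne\{0\}$ and $w\in V_\ell^p$ with $\|\nabla w\|=1$. Let $\mathbb A_j^{k-1}$ be the identity matrix, and let $b_j^{k-1}$ equal $2^{j/2}\nabla w$ if $k=j$ and zero otherwise. Since $\delta^{j,k}=0$ for $k\ne j$, all our assumptions hold, as do those of [10].

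For $k\ne j$, all the estimators vanish. For $k=j$, we have $u_\ell^{j,j}=2^{j/2}w$ and $\sigma_\ell^{j,j}=t_\ell^{j,j}=0$, whence

$$(\eta_{\rm reg}^{j,j})^2=2^{j-1}\big((1+2^{-j})^2-1\big)>1,\qquad(\eta_{\rm tot}^{j,j})^2=2^{j-1}.$$

With uniformity in $j$, the same proof gives rates and simultaneous limits.

**Corollary 6.4** (Rates and simultaneous limits). *Let the assumptions of Theorem 6.1 hold with $\lambda_j$ and $\Lambda_j$ independent of $j$. There is a constant $C$, independent of $j$ and $k$ but possibly depending on the mesh, the degree, and the data, such that, whenever $\delta^{j,k}\le1$,*

$$(\eta_{\rm lin}^{j,k})^2\le C\delta^{j,k},\qquad(\eta_{\rm reg}^{j,k})^2+\big|(\eta_{\rm dis}^{j,k})^2-E_\ell\big|+\big|(\eta_{\rm tot}^{j,k})^2-E_\ell\big|\le C(\delta^{j,k}+\rho^j).$$

*If in addition (3.3) holds uniformly in $j$, then (6.3b) and (6.3c) hold as unrestricted double limits.*

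*Proof.* We keep the notation of the previous proof, and $\lesssim$ hides constants independent of $j$ and $k$. The two applications of Lemma 3.2, together with Lemma 2.3, give

$$\begin{aligned}
\|\nabla(v-u_\ell^j)\|+\|\tau_2-\sigma_\ell^j\|+\|\tau_1-\sigma_\ell^j\|&\lesssim\delta^{j,k},\\
\|\nabla(u_\ell^j-u_\ell)\|+\|\sigma_\ell^j-\sigma_\ell\|&\lesssim\rho^j,\\
\|\tau_0-\sigma_\ell\|\le L\|\nabla(v-u_\ell)\|&\lesssim\delta^{j,k}+\rho^j.
\end{aligned}$$

As $\delta^{j,k}\le1$ and $\rho^j$ is bounded, all arguments of $\Gamma$ lie in a fixed bounded set, on which $\Gamma$ is Lipschitz continuous. Thus $|G_2-G_1|\lesssim\delta^{j,k}$ and $|G_i-E_\ell|\lesssim\delta^{j,k}+\rho^j$ for $i=0,1,2$. We conclude using (6.4), $E_\ell\ge0$, and $\rho^j\to0$. □

## 7 Conclusion and further questions

We have proved the guaranteed bound of [10], its decomposition, and the iterated limits of its components under the original assumptions. The limits follow from the representation (6.4) and one comparison lemma applied twice. The reconstruction enters Theorem 6.1 only through its continuity and the identity (5.3), so any reconstruction with these two properties could be used. Smoothness of $\phi_j'$, symmetry of $\mathbb A_j^{k-1}$, and shape regularity of the mesh are not needed.

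The argument does not give the mesh-independent flux bound of [10, Lemma 6.4], which the theorem does not require. Estimates of that kind remain relevant for efficiency [12] and for the behavior of $E_\ell$ and of the constant in Corollary 6.4 under mesh refinement. As in [10], the convergence (3.3) of the linearization is an assumption.

## Appendix A Proofs from §2 and §4

*Proof of Lemma 2.3.* Write $q=re$ and $q'=se'$, with $r,s\ge0$ and unit vectors $e,e'$. With $c:=1-e\cdot e'\ge0$,

$$\begin{aligned}
|q-q'|^2&=(r-s)^2+2rs\,c,\\
|A(q)-A(q')|^2&=(\phi'(r)-\phi'(s))^2+2\phi'(r)\phi'(s)\,c,\\
(A(q)-A(q'))\cdot(q-q')&=(\phi'(r)-\phi'(s))(r-s)+(\phi'(r)s+\phi'(s)r)\,c.
\end{aligned}$$

Compare term by term, using (2.3) and its consequence $\alpha s\le\phi'(s)\le Ls$. The second line is at most $L^2$ times the first, and the third is at least $\alpha$ times the first. Integration gives (2.1). The same argument applies to $A_j$. □

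*Proof of Lemma 4.1.* Every point $(x,y)$ of the rectangle $[0,s]\times[0,r]$ satisfies $y\le\phi'(x)$ or $x\le(\phi')^{-1}(y)$. These two parts of the rectangle have areas at most $\phi(s)$ and $\phi^*(r)$, which proves (4.2).

Let $\Phi$ be $\phi$ or $\phi^*$, and put $\kappa:=\max\{L,\alpha^{-1}\}$. Then $0\le\Phi'(s)\le\kappa s$, so that $|\Phi(r)-\Phi(s)|\le\frac\kappa2(r+s)|r-s|$. The Cauchy–Schwarz inequality gives

$$\int_\Omega\big|\Phi(|\sigma|)-\Phi(|\tau|)\big|\,\mathrm dx\le\frac\kappa2(\|\sigma\|+\|\tau\|)\,\|\sigma-\tau\|\qquad\forall\sigma,\tau\in\mathbf L^2.$$

Since $\Phi(0)=0$ and $(f,\cdot)$ is a bounded linear functional on $H_0^1(\Omega)$, both energies are finite and Lipschitz continuous on bounded sets. □
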